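# Contextual Pricing in Declining Markets: An Exponential Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless contextual pricing when values can only fall. The buyer's value is linear in a $d$-dimensional context, and the seller observes only whether a sale occurs. The hidden feature vector is coordinatewise non-increasing and has at most $K$ stationary pieces. Up to logarithmic factors, regret against the first-best benchmark is at most $K$ when contexts are identical and at most $d$ when features are stationary.

We show that the two difficulties combine exponentially. For long enough horizons $T$, the minimax regret is $\binom{d+K}{d}$, up to a factor $O(\log T)$. The lower bound holds for randomized sellers who know all contexts in advance. A variant shows that the $\widetilde O(\sqrt{TV})$ guarantee of Feng and Rezaeimoghadam for total variation $V\le1$ remains optimal up to logarithms when values never rise and both $d$ and $K$ are logarithmic in $T$. Moreover, every algorithm with stationary regret below $d^2/16$ suffers regret $T/\mathrm{poly}(d)$ on an instance with at most one decrease of one coordinate.

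## 1 Introduction

Many products lose value over their selling life. Willingness to pay for a phone falls when its successor is announced, and willingness to pay for a coat falls when the season ends. A seller may know that such events are few and that none of them raises any value, without knowing when they occur. This looks like a mild form of non-stationarity, because a price that has become too high reveals itself through a lost sale.

We study this situation in the model of Feng and Rezaeimoghadam (2026). In each of $T$ rounds, the seller sees a nonnegative context in $\mathbb R^d$, posts a price, and learns whether it was accepted. The buyer's value is the inner product of the context with a hidden, time-varying feature vector. Regret is the sum of the values minus the revenue. For features of known total variation at most $V$, those authors give a deterministic algorithm with regret

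$$O\big((d^2+d^{3/2}\sqrt{TV})\log^2T\big). \tag{1}$$

Their lower bound $\Omega(\sqrt{TV}+\log\log T)$ uses identical contexts, so it does not show that heterogeneous contexts make drift harder to handle.

Their algorithm has one mechanism for each direction of change. Periodic restarts handle increases, which leave prices too low, and restarts after rejections handle decreases. If values only fall and there are at most $K$ stationary pieces, one might discard the first mechanism and expect regret $\widetilde O(dK)$. This raises the following question:

> *How far can the guarantee (1) be improved when values never rise and seldom change?*

### 1.1 Our Results and Techniques

The answer is governed by
$$N\triangleq\binom{d+K}{d}-1 .$$
For $d\ge2$ and $V\in(0,1]$, we prove the following.

- **Minimax regret.** Every algorithm has worst-case expected regret at least $N/16$ once $TV\ge4d^{3/2}KN^3$ (Theorem 4.2). A randomized algorithm achieves $O(N\log T)$ at every horizon (Theorem 5.1). For long horizons, the rate is therefore $\widetilde\Theta(d^K)$ for fixed $K$ and $\widetilde\Theta(K^d)$ for fixed $d$.
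- **When (1) can be improved.** For $d,K=O(\log T)$, the minimax regret is $\min\{N,1+\sqrt{TV}\}$ up to a factor $T^{o(1)}$ (Corollary 5.2). About $\frac12\log_2T$ dimensions and pieces already force regret $\widetilde\Omega(\sqrt{TV})$ (Corollary 4.3). With identical contexts, the same number of pieces costs $O(\log^2T)$.
- **The cost of guarding against a drop.** Robustness to a single drop requires regret $\Omega(d^2)$ on an instance where nothing changes (Theorem 4.4).

The lower bound hides a uniform surplus from the seller. Drops are timed to cancel this surplus exactly on every context seen so far, while leaving part of it on the next context. When contexts arrive in lexicographic order, a few drops suffice to do this for any one of exponentially many contexts. The seller must risk a sale on each of them.

The upper bound multiplies together the linear error functions of the $k$ pieces since the last restart. The product is a single polynomial of degree $k$. It nearly vanishes wherever the seller's estimate was accurate, and monotonicity makes it large wherever the current estimate is too low. The number of tests needed is therefore controlled by the dimension of a space of polynomials. Summed over restarts, these dimensions equal the number of phases in the lower bound.

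Some gaps remain. Besides the factor $\log T$, we do not determine the regret at shorter horizons outside the logarithmic regime. Our deterministic algorithm loses a further factor $dK^2$. We make no claims about running time.

### 1.2 Further Related Work

**Stationary pricing and contextual search.** Kleinberg and Leighton (2003) prove that a fixed value costs $\Theta(\log\log T)$ regret. Cohen et al. (2020) give an ellipsoid method for linear contexts, and Liu et al. (2021) obtain regret $O(d\log\log T+d\log d)$. Our search step is the inflated-volume bisection of Liu et al. Cosson et al. (2026) settle the stationary problem under symmetric loss.

**Non-stationary pricing.** Paes Leme et al. (2021) study a moving scalar value and use random checking rounds. Jiang and Zhao (2026) treat piecewise-stationary stochastic demand against an expected-revenue benchmark. The closest work is Feng and Rezaeimoghadam (2026). Our starting point is their example in which a small feature change leaves a feasible set narrow but misplaced. They present it as an obstacle to one proof technique. We show that a related effect constrains every algorithm.

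**Decreasing rewards.** In piecewise-stationary bandits, hidden increases rule out logarithmic regret (Garivier and Moulines, 2011). Our final indistinguishability step is of the same standard type. Seznec et al. (2020) recover logarithmic instance-dependent regret when rewards only decrease. Section 3 is an elementary pricing analogue of their observation.

**Checking and polynomial methods.** For pricing with corrupted feedback, Gupta et al. (2025) keep several copies of a learner so that one stays clean, and Castiglioni and Stradi (2026) schedule checks with a matrix counter. We use both ideas. Our determinant count is the usual one for linear classes (Russo and Van Roy, 2013), and our derandomization is in the spirit of Chase and Mehalel (2024). Encoding a union of hyperplanes by a product of linear forms is classical; see Vidal et al. (2005). The new ingredients are the monotone hiding construction and the use of this product to bound underpricing.

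## 2 Preliminaries

**Environment.** Let $T\ge2$, let $\|\cdot\|$ be the Euclidean norm with unit ball $B$, and put $S_0\triangleq\{x\in B:x\ge0\}$. Vector inequalities are coordinatewise. An instance consists of unit contexts $u_t\in S_0$ and features $\theta_t\in S_0$ for $t\in[T]$, all fixed in advance. Buyer $t$ has value $v_t\triangleq\langle\theta_t,u_t\rangle\in[0,1]$. The seller sees $u_t$, posts $p_t\in[0,1]$, and observes $\mathbb I\{v_t\ge p_t\}$.

**Dynamic regret minimization.** The regret of an algorithm is
$$\mathrm{Regret}\triangleq\sum_{t\in[T]}\big(v_t-p_t\,\mathbb I\{v_t\ge p_t\}\big).$$
Each summand lies in $[0,1]$.

**Declining instances.** An instance is *$K$-declining* if $\theta_1\ge\dots\ge\theta_T$ and $\theta_{t+1}\ne\theta_t$ for at most $K-1$ indices $t$. The first condition says exactly that no context ever gains value. The total variation is $\sum_t\|\theta_{t+1}-\theta_t\|$, which is at most $\sqrt d$ on a declining instance.

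Let $\mathcal R^*=\mathcal R^*(T,d,K,V)$ be the minimax expected regret over $K$-declining instances of total variation at most $V$. The algorithm may be randomized and knows all four parameters.

We always have $\mathcal R^*\ge1/4$. Indeed, if the value is $1/2$ or $1$ with equal probability, the first round earns at most $1/2$ in expectation. Padding vectors with zeros shows that $\mathcal R^*$ is non-decreasing in $d$. Finally, write
$$D_k\triangleq\binom{d+k-1}{k},\qquad\text{so that}\qquad\sum_{k=1}^KD_k=N .$$

## 3 Warm-Up: Declining Values with Identical Contexts

With identical contexts, restarts after rejections are enough.

**Algorithm overview.** Run binary search on $[0,1]$ for $\lceil\log_2T\rceil$ rounds. Then post the lower endpoint until it is rejected, and restart. A *batch* is the set of rounds between consecutive restarts. The algorithm needs neither $K$ nor $V$.

**Regret guarantee and its analysis.**

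**Proposition 3.1.** *On every $K$-declining instance with identical contexts, this algorithm has regret at most $K(\lceil\log_2T\rceil+1)+1$.*

*Proof.* The upper endpoint is either $1$ or a rejected price, so it bounds all later values. Hence each accepted lower endpoint loses at most $1/T$. A rejected lower endpoint is positive, so it was accepted earlier in the same batch. That batch therefore contains a change, and there are at most $K$ batches. Each has at most $\lceil\log_2T\rceil$ search rounds and one further rejection. ∎

With heterogeneous contexts, an upper bound on one value may be deduced from *acceptances* at other contexts. A drop can invalidate that deduction without causing any rejection.

## 4 Lower Bounds using Cancelling Drops

We first illustrate the construction, ignoring normalization.

**Example 4.1 (A surplus hidden behind a binary counter).** Products have $m$ binary attributes, and a product's value is the sum of the weights of its attribute levels. The $2^m$ products arrive in lexicographic order, each for many rounds. In a stationary reference market, all products are worth $1/2$.

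Fix a target product $c$, and consider a second market in which all products are initially worth $1/2+h$. For each $l\in[m]$, wait for the first product that agrees with $c$ on attributes $1,\dots,l-1$. Just before it arrives, lower the weight of level $1-c_l$ of attribute $l$ by $h$.

When a product preceding $c$ arrives, exactly one of its levels has been lowered, namely the first on which it differs from $c$. It is therefore worth $1/2$. Product $c$ is still worth $1/2+h$. The two markets look identical until $c$ arrives, and the second has at most $m$ drops. Since $c$ was arbitrary, the seller must try a price above $1/2$ on each of the $2^m$ products or risk missing the surplus.

**General construction.** To obtain the exact count, we replace binary strings by the words
$$Z_{k,J}\triangleq\Big\{z\in\{0,\dots,J\}^{d-1}:\ |z|\le k\Big\},\qquad|z|\triangleq\sum_lz_l .$$
There are $D_k$ such words when $J\ge k$. The predecessors of a word $c$ split into $|c|$ consecutive blocks, and one stationary piece hides the surplus on each block.

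After all words in $Z_{K,J}$ have appeared, the reference market itself drops slightly. This uses one piece and makes room for a new hidden surplus. The construction then repeats with $k=K-1,\dots,1$.

**Regret bounds and their analysis.**

**Theorem 4.2.** *Let $d\ge2$, $K\ge1$, $V\in(0,1]$, and $\tau\triangleq TV/(4d^{3/2}K)$. Then*

*(a)* $\ \mathcal R^*\ge\frac1{16}\min\{N,\ \tau^{1/3}\}$;

*(b)* $\ \mathcal R^*\ge\frac1{16}\min\Big\{|Z_{K,J}|,\ \sqrt{\tau/(3d^{J-1})}\Big\}$ *for every integer $J\ge1$.*

Take $J=1$ and $d-1=K=\lceil\frac12\log_2T\rceil$ in part (b). Then $|Z_{K,1}|=2^K\ge\sqrt T$, and monotonicity of $\mathcal R^*$ in $d$ and $K$ gives the following.

**Corollary 4.3.** *If $V\in(0,1]$ and $\min\{d-1,K\}\ge\lceil\frac12\log_2T\rceil$, then $\mathcal R^*=\Omega(\sqrt{TV}/\log^{5/4}T)$.*

The reference market is stationary during the first pass through the words. This yields a trade-off between stationary performance and robustness.

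**Theorem 4.4.** *Let $V\in(0,1]$, and consider any randomized algorithm.*

*(a) Let $d\ge2$ and $T\ge d^2$. Suppose its expected regret is below $d^2/16$ on every stationary instance. Then it has expected regret at least $TV/(256d^{7/2})$ on an instance with at most one change, which lowers one coordinate by at most $V$.*

*(b) Let $d=2$ and $T\ge K$. Suppose its expected regret is below $K/8$ on every stationary instance. Then it has expected regret at least $TV/(91K^3)$ on a $K$-declining instance of total variation at most $V$.*

Part (a) applies to every algorithm that retains the stationary guarantee of Liu et al. (2021), once $d\gg\log\log T$. Part (b) shows that the adaptation to unknown $K$ in Proposition 3.1 already fails in dimension two. There, polylogarithmic stationary regret implies nearly linear regret under polylogarithmically many drops.

Both theorems follow from one dichotomy. Split the horizon into $n$ phases, one per word, and suppose a surplus $w$ can be hidden until any chosen phase. A seller who is likely to test every phase loses $\Omega(n)$ in the reference market. A seller who is unlikely to test some phase loses $\Omega(Tw/n)$ when the surplus is there. Appendix A gives the complete proofs.

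## 5 Near-Optimal Pricing using Tensor Tests

**Algorithm overview.** Within a batch, the algorithm searches as if the features were stationary. It keeps a convex set $S$ and cuts it whenever
$$\operatorname{width}(S,u_t)\triangleq\max_{x\in S}\langle x,u_t\rangle-\min_{x\in S}\langle x,u_t\rangle$$
exceeds a tolerance $\delta$. Otherwise its candidate price is the lower envelope $m_t\triangleq\min_{x\in S}\langle x,u_t\rangle$.

Because $S$ may be misplaced, the algorithm sometimes tests this candidate. It stores the tests that pass in $L$ lists. If the batch can have at most $k$ pieces, put $\psi(u)\triangleq u^{\otimes k}$. This is a unit vector in the $D_k$-dimensional space of symmetric $k$-tensors. A list $\mathcal L$ *covers* $u$ if
$$\psi(u)^\top A_{\mathcal L}^{-1}\psi(u)\le\frac1\delta,\qquad\text{where}\quad A_{\mathcal L}\triangleq\delta^2I+\sum_{j\in\mathcal L}\psi(u_j)\psi(u_j)^\top .$$

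> **Algorithm 1: Lower-envelope pricing with tensor tests**
>
> **Input:** $T,d,K$, an integer $L$, and a test rule.
>
> **Parameters:** $\delta\gets(3T)^{-3K}$ and $\rho\gets\delta/(4d)$.
>
> At the start of batch $i$, set $k\gets K-i+1$ and $S\gets S_0$, and empty all $L$ lists. In round $t$, observe $u_t$ and execute the first step that applies.
>
> 1. **Search**, if $\operatorname{width}(S,u_t)>\delta$. Post the $p_t$ for which the hyperplane $\langle x,u_t\rangle=p_t$ bisects the volume of $S+\rho B$. Intersect $S$ with $\{\langle x,u_t\rangle\ge p_t\}$ after a sale, and with $\{\langle x,u_t\rangle\le p_t\}$ otherwise.
> 2. **Test**, if $m_t+2\delta\le1$ and some list does not cover $u_t$. The test rule posts either the *low* price $m_t$ or the *high* price $m_t+2\delta$. Restart if a low price is rejected or a high price is accepted. Otherwise append $t$ to the first list that does not cover $u_t$.
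> 3. **Exploit.** Post $m_t$, and restart if it is rejected.

**Regret guarantee and its analysis.**

**Theorem 5.1.** *Let $d\ge2$. With $L=\lceil\log_2T\rceil$ and a fair coin as the test rule, Algorithm 1 has expected regret $O(N\log T)$ on every $K$-declining instance. With a deterministic test rule and a suitable $L=O(dK^2\log T)$, it has regret $O(dK^2N\log T)$. All implied constants are absolute.*

**Corollary 5.2.** *Let $d\ge2$ and $V\in(0,1]$.*

*(a) If $TV\ge4d^{3/2}KN^3$, then $N/16\le\mathcal R^*\le O(N\log T)$.*

*(b) If $d,K=O(\log T)$, then $\mathcal R^*$ and $\min\{N,1+\sqrt{TV}\}$ agree up to a factor $\exp(O(\sqrt{\log T}\log\log T))$.*

The analysis has three parts. First, every restart proves that a change occurred, so batch $i$ has at most $K-i+1$ pieces. Second, a determinant argument bounds each list by $3D_k$ entries, for at most $3LN$ stored tests overall. Third, an inaccurate candidate fails its test with probability $1/2$, so with high probability some list contains only accurate candidates. Coverage by that list limits underpricing to $1/T$. Appendix B gives the complete proofs.

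## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been independently refereed or formally verified.

## Appendix A: Lower-Bound Analysis

### A.1 Contexts and cancellation

We use two encodings of digits. Each consists of a digit cap $J$, a positive decreasing function $q\le1$, and a constant $\Gamma$:

- *harmonic:* $J=K$, $\ q(j)=1/(j+1)$, $\ \Gamma=1$;
- *geometric:* any $J\ge1$, $\ q(j)=d^{-j}$, $\ \Gamma=d^{J-1}$.

In both cases, $1/q(j-1)\le\Gamma j$ for $1\le j\le J$. For a word $z$, define
$$y_l(z)\triangleq\frac{q(z_l)}{2d}\quad(l<d),\qquad y_d(z)\triangleq1-\sum_{l<d}y_l(z),\qquad u(z)\triangleq\frac{y(z)}{\|y(z)\|}.$$
Then $y(z)\ge0$ and $\langle\mathbf 1,y(z)\rangle=1$, so $\|y(z)\|\le1$. Hence $u(z)$ is a valid context, and $u_d(z)\ge y_d(z)\ge1/2$.

**Lemma A.1 (Cancellation).** *Fix $c\in Z_{k,J}$. The words of $Z_{k,J}$ that precede $c$ lexicographically split into $|c|$ consecutive blocks. There are vectors $0=b^0\le b^1\le\dots\le b^{|c|}$, each differing from the previous one in a single coordinate, such that:*

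1. *$\langle b^a,y(z)\rangle=1$ for every $z$ in block $a$;*
2. *$\|b^{|c|}\|_1\le2dk\Gamma$;*
3. *the residual $\pi(c)\triangleq1-\langle b^{|c|},y(c)\rangle$ equals $\prod_l(c_l+1)^{-1}$ in the harmonic encoding, and is at least $1/3$ in the geometric encoding.*

*Proof.* For $l<d$ and $0\le j<c_l$, let block $(l,j)$ consist of the words with $z_i=c_i$ for $i<l$ and $z_l=j$. There are $|c|$ blocks. Ordered by $(l,j)$, they are consecutive and contain exactly the predecessors of $c$.

Set $\pi_1=1$. For $l=1,\dots,d-1$, define
$$\beta_l\triangleq\begin{cases}2d\,\pi_l/q(c_l-1),&c_l\ge1,\\0,&c_l=0,\end{cases}\qquad\pi_{l+1}\triangleq\pi_l-\beta_l\,y_l(c).$$
Thus $\pi_l=1-\sum_{i<l}\beta_iy_i(c)$. When $c_l\ge1$,
$$\pi_{l+1}=\pi_l\Big(1-\frac{q(c_l)}{q(c_l-1)}\Big), \tag{2}$$
so every $\pi_l$ lies in $(0,1]$. Assign to block $(l,j)$ the vector
$$\sum_{i<l}\beta_ie_i+\frac{2d\,\pi_l}{q(j)}\,e_l .$$
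Its $l$-th coordinate increases with $j$ and equals $\beta_l$ at $j=c_l-1$. Each successive vector therefore raises one coordinate, and the last vector is $\sum_l\beta_le_l$.

For $z$ in block $(l,j)$, the inner product of the assigned vector with $y(z)$ is $(1-\pi_l)+\pi_l=1$. This proves property 1. Property 2 follows from $\beta_l\le2d\Gamma c_l$.

Finally, $\pi(c)=\pi_d$. The factor in (2) is $1/(c_l+1)$ in the harmonic encoding and $1-1/d$ in the geometric encoding. Since $(1-1/d)^{d-1}\ge1/e$, property 3 follows. ∎

### A.2 The instances

List the pairs $(k,z)$ by *stages* $k=K,K-1,\dots,1$. Within stage $k$, let $z$ run through $Z_{k,J}$ in lexicographic order. Keep the first $n$ pairs, where $1\le n\le T$. Split the horizon into $n$ corresponding *phases*, each with at least $\lfloor T/n\rfloor\ge T/(2n)$ rounds. In all instances, the context throughout phase $(k,z)$ is $u(z)$.

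Define
$$h\triangleq\frac{V}{8d^{3/2}K\Gamma},\qquad\bar\theta^k\triangleq\tfrac12e_d+h(2dK\Gamma+k)\mathbf 1\quad(1\le k\le K+1).$$
The *reference instance* $I_0$ has feature $\bar\theta^k$ throughout stage $k$.

For each retained pair $(k,c)$, take the vectors $b^a$ from Lemma A.1. The *alternative instance* $I_{k,c}$ is defined as follows:

- before stage $k$, it agrees with $I_0$;
- during block $a$ of stage $k$, its feature is $\bar\theta^{k+1}-hb^a$;
- from phase $(k,c)$ until round $T$, its feature is $\bar\theta^{k+1}-hb^{|c|}$.

**Lemma A.2 (Validity).** *All these instances are $K$-declining and have total variation at most $V$. Every value in $I_0$ is at least $1/4$. The values in $I_{k,c}$ equal those in $I_0$ before phase $(k,c)$, and exceed them by at least $h\pi(c)$ during that phase.*

*Proof.* Features are nonnegative because $\|b^a\|_\infty\le2dK\Gamma$. Each is coordinatewise at most $\bar\theta^{K+1}$. Using $K+1\le dK$,
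$$\|\bar\theta^{K+1}\|\le\tfrac12+3hd^{3/2}K\Gamma\le1 .$$

The reference instance is declining and has at most $K$ pieces. In $I_{k,c}$, the feature just before stage $k$, if there is one, is $\bar\theta^{k+1}$. Since the $b^a$ are nonnegative and increasing, $I_{k,c}$ is also declining. It has at most $(K-k)+\max\{1,|c|\}\le K$ pieces. Every instance has total variation at most $Kh\sqrt d+2dK\Gamma h\le V$.

Reference values are at least $u_d(z)/2\ge1/4$. Finally,
$$\big\langle\bar\theta^{k+1}-hb-\bar\theta^k,\ u(z)\big\rangle=h\,\frac{1-\langle b,y(z)\rangle}{\|y(z)\|}.$$
The last claim now follows from Lemma A.1 and $\|y(z)\|\le1$. ∎

**Lemma A.3 (Dichotomy).** *For every randomized algorithm, either its expected regret on $I_0$ is at least $n/8$, or its expected regret on some $I_{k,c}$ is at least $Th\pi(c)/(4n)$.*

*Proof.* Let $E_{k,c}$ be the event that some price in phase $(k,c)$ is rejected when the algorithm runs on $I_0$. A rejection on $I_0$ costs at least $1/4$. If all $n$ events have probability at least $1/2$, the first conclusion holds.

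Otherwise, fix $(k,c)$ with $\Pr[E_{k,c}]<1/2$. Run the algorithm on $I_0$ and $I_{k,c}$ with the same random seed. By Lemma A.2, the runs agree before phase $(k,c)$. Outside $E_{k,c}$, every price in that phase is accepted on $I_0$, and it would also be accepted on $I_{k,c}$. By induction on rounds, the runs then agree throughout the phase.

Each of these prices is at most the reference value, so it loses at least $h\pi(c)$ on $I_{k,c}$. The phase has at least $T/(2n)$ rounds, which gives the second conclusion. ∎

All instances share one context sequence, so the lemma also holds for algorithms that know this sequence in advance.

### A.3 Proofs of Theorems 4.2 and 4.4

In the harmonic encoding, every retained pair $(k,c)$ satisfies
$$\pi(c)\ge1/n. \tag{3}$$
Indeed, there are $\prod_l(c_l+1)$ words $z\le c$. All of them lie in $Z_{k,J}$ and come no later than $c$, so all of them are retained.

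*Proof of Theorem 4.2.* If the second term in either minimum is below $1$, the bound follows from $\mathcal R^*\ge1/4$. Otherwise, rounding that term down loses at most a factor of two. Note that $2Th=\tau/\Gamma$, and that both choices of $n$ below are at most $T$.

For (a), use the harmonic encoding, which has $N$ pairs, and take $n=\min\{N,\lfloor\tau^{1/3}\rfloor\}$. By (3),
$$\frac{Th\pi(c)}{4n}\ge\frac{\tau}{8n^2}\ge\frac n8 .$$

For (b), use the geometric encoding and take $n=\min\{|Z_{K,J}|,\lfloor\sqrt{\tau/(3\Gamma)}\rfloor\}$. Then
$$\frac{Th\pi(c)}{4n}\ge\frac{\tau}{24\Gamma n}\ge\frac n8 .$$

In both cases, Lemma A.3 gives $\mathcal R^*\ge n/8$. ∎

*Proof of Theorem 4.4.* Use the harmonic encoding with $n\le D_K$. Only stage $K$ occurs, so $I_0$ is stationary.

For (a), take $K=2$ and $n=D_2=d(d+1)/2\in[d^2/2,d^2]$. The hypothesis excludes the first conclusion of Lemma A.3. Since $|c|\le2$, we have $\pi(c)\ge1/4$. Each alternative has at most one change, and it affects one coordinate. With $h=V/(16d^{3/2})$, the regret is at least $Th/(16n)\ge TV/(256d^{7/2})$.

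For (b), take $n=K\le D_K$. The first conclusion is again excluded. By (3), the regret is at least $Th/(4K^2)=TV/(64\sqrt2\,K^3)\ge TV/(91K^3)$. ∎

## Appendix B: Upper-Bound Analysis

Fix a $K$-declining instance. Write $S_t$ for the set $S$ at the start of round $t\ge1$. These sets are nested within each batch.

### B.1 Search, restart, and test counts

The first lemma is the argument of Liu et al. (2021). We include it to confirm that it holds for arbitrary feedback.

**Lemma B.1 (Search count).** *Search prices lie in $[0,1]$, and $S$ never becomes empty. Each batch has at most $d\log_{4/3}(1+4d/\delta)$ search rounds.*

*Proof.* In a search round, let $Q=S_t+\rho B$, whose width along $u_t$ exceeds $\delta$. Consider a section of $Q$ orthogonal to $u_t$ with $(d-1)$-volume $\sigma$. The cones from this section to the two extreme points along $u_t$ give $\operatorname{vol}(Q)\ge\sigma\delta/d$. Hence any slab of thickness $\rho$ orthogonal to $u_t$ contains at most a quarter of $Q$.

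The bisecting price lies strictly between the minimum and maximum of $\langle\cdot,u_t\rangle$ on $S_t$. Otherwise, half of $Q$ would lie in such a slab. This proves the first two claims.

After either update, $S_{t+1}+\rho B$ lies in one half of $Q$ together with one such slab. Its volume is therefore at most $\frac34\operatorname{vol}(Q)$. This volume always lies between $\rho^d\operatorname{vol}(B)$ and $(1+\rho)^d\operatorname{vol}(B)$, which gives the count. ∎

**Lemma B.2 (Restart count).** *There are at most $K$ batches, and batch $i$ has at most $K-i+1$ stationary pieces.*

*Proof.* Suppose the feature is constant from the start of a batch through a test or exploitation round $t$. Then $\theta_t\in S_t$, so $m_t\le v_t\le m_t+\delta$, and round $t$ causes no restart. Thus every batch that ends in a restart has a change between two of its own rounds. There are at most $K-1$ changes in total. ∎

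**Lemma B.3 (Test count).** *In a batch with parameter $k$, each list has at most $3D_k$ entries.*

*Proof.* Appending $t$ to $\mathcal L$ multiplies $\det A_{\mathcal L}$ by $1+\psi(u_t)^\top A_{\mathcal L}^{-1}\psi(u_t)>1+1/\delta$. Initially $\det(A_{\mathcal L}/\delta^2)=1$. Since $T\le1/\delta$, we always have
$$\det(A_{\mathcal L}/\delta^2)\le(1+T/\delta^2)^{D_k}\le(1+1/\delta)^{3D_k}. \qquad∎$$

### B.2 Regret of accepted exploitation rounds

Call a test round $j$ *clean* if $|v_j-m_j|\le4\delta$, and *dirty* otherwise.

**Lemma B.4.** *Let $t$ be an accepted exploitation round. If some list contains only clean tests, then $v_t-m_t\le1/T$.*

*Proof.* If $m_t+2\delta>1$, then $v_t-m_t<2\delta\le1/T$. Otherwise every list covers $u_t$, including a list $\mathcal L$ of clean tests.

Choose $\xi\in S_t$ with $\langle\xi,u_t\rangle=m_t$. By Lemma B.2, the features of the batch up to round $t$ can be listed as $\phi_1\ge\dots\ge\phi_k=\theta_t$, repeating the last one if needed. Define
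$$P(u)\triangleq\prod_{a=1}^k\langle\phi_a-\xi,u\rangle=\langle X,\psi(u)\rangle,$$
where $X$ is the orthogonal projection of $\bigotimes_a(\phi_a-\xi)$ onto the symmetric tensors. Then $\|X\|\le2^k$.

Since $u_t\ge0$ and $\phi_a\ge\theta_t$, every factor of $P(u_t)$ is at least $v_t-m_t\ge0$. Hence
$$P(u_t)\ge(v_t-m_t)^k .$$

Now let $j\in\mathcal L$. We have $\xi\in S_j$ and $\operatorname{width}(S_j,u_j)\le\delta$, so $|v_j-\langle\xi,u_j\rangle|\le5\delta$. This difference is one factor of $P(u_j)$. Every other factor is a difference of two numbers in $[0,1]$. Thus $|P(u_j)|\le5\delta$, and
$$X^\top A_{\mathcal L}X=\delta^2\|X\|^2+\sum_{j\in\mathcal L}P(u_j)^2\le\delta^2(4^k+25T)\le\delta^2(27T)^K .$$
By Cauchy–Schwarz and coverage,
$$(v_t-m_t)^{2k}\le P(u_t)^2\le\big(X^\top A_{\mathcal L}X\big)\big(\psi(u_t)^\top A_{\mathcal L}^{-1}\psi(u_t)\big)\le\delta(27T)^K=T^{-2K}.$$
The claim follows because $k\le K$. ∎

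### B.3 Test rules

The lists are disjoint. Lemma B.4 therefore applies throughout any batch that stores fewer than $L$ dirty tests.

**Lemma B.5.** *(a) Under the fair-coin rule, for each $i$, batch $i$ stores $L$ or more dirty tests with probability at most $2^{-L}$.*

*(b) There is a deterministic rule under which each batch stores $O(dK^2\log T)$ dirty tests.*

*Proof.* (a) Whether a test is dirty is determined before its coin is tossed. If $v_t>m_t+4\delta$, the high price causes a restart. If $v_t<m_t-4\delta$, the low price does. So the batch survives each dirty test with conditional probability at most $1/2$.

(b) Take a $\delta$-net of $B$ with at most $(3/\delta)^d$ points. Let $\mathcal G$ be the set of length-$T$ sequences of net points with at most $K$ pieces. Then
$$\log_2|\mathcal G|\le K\log_2\!\big(T(3/\delta)^d\big)=O(dK^2\log T),$$
and some $g^*\in\mathcal G$ satisfies $\|g_t^*-\theta_t\|\le\delta$ for all $t$.

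Give every sequence weight $1$ at the start of a batch. In a test round, define
$$G^+\triangleq\{g:\langle g_t,u_t\rangle\ge m_t+3\delta\},\qquad G^-\triangleq\{g:\langle g_t,u_t\rangle\le m_t-3\delta\}.$$
Select the set with larger total weight, breaking ties in favor of $G^+$. Post the high price if $G^+$ is selected, and the low price otherwise. If no restart occurs, set the weights in the selected set to zero and double the weights in the other set. The total weight never increases.

If $g^*\in G^+$, then $v_t\ge m_t+2\delta$. If $g^*\in G^-$, then $v_t<m_t$. So whenever $g^*$ lies in the selected set, the batch ends, and its weight is never set to zero. In a dirty test, $g^*\in G^+\cup G^-$. Each stored dirty test therefore doubles the weight of $g^*$, and there are at most $\log_2|\mathcal G|$ of them. ∎

### B.4 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* We may assume $d\le T$, since otherwise $N\ge d>T$ and the bound is trivial.

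By Lemmas B.1 and B.2, there are $O(dK^2\log T)$ search rounds and at most $K$ rounds that cause a restart. By Lemma B.3, there are at most $3L\sum_kD_k=3LN$ stored tests. Each of these rounds costs at most $1$.

All remaining rounds are accepted exploitation rounds. If every batch stores fewer than $L$ dirty tests, they cost at most $1$ in total by Lemma B.4. In that case,
$$\mathrm{Regret}\le3LN+K+1+O(dK^2\log T). \tag{4}$$
For $d\ge2$,
$$N+1=\binom{K+2}{2}\prod_{i=3}^d\Big(1+\frac Ki\Big)\ge\frac{K^2}2\cdot\frac{d+1}3,$$
so the right side of (4) is $O((L+\log T)N)$.

Under the fair-coin rule with $L=\lceil\log_2T\rceil$, Lemma B.5(a) shows that the condition for (4) fails with probability at most $K/T$. This adds at most $K$ to the expected regret. Under the deterministic rule with $L=\lfloor\log_2|\mathcal G|\rfloor+1$, the condition always holds. ∎

*Proof of Corollary 5.2.* Part (a) combines Theorems 4.2(a) and 5.1. The upper bound in part (b) is the better of Theorem 5.1 and the guarantee (1).

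For the lower bound in part (b), take $J=\lceil\sqrt K\rceil$. Divide each digit of a word in $Z_{K,K}$ by $J+1$. The remainders form a word in $Z_{K,J}$, and the quotients sum to at most $r=\lfloor\sqrt K\rfloor$. The word is determined by these two vectors, and there are at most $D_r\le d^r$ quotient vectors. Hence
$$|Z_{K,J}|\ge\frac{D_K}{d^{\sqrt K}}\ge\frac{N}{Kd^{\sqrt K}} .$$
Theorem 4.2(b) now gives
$$\mathcal R^*\ge\frac1{16}\min\left\{\frac{N}{Kd^{\sqrt K}},\ \sqrt{\frac{TV}{12Kd^{\sqrt K+3/2}}}\right\}.$$
For $d,K=O(\log T)$, both denominators are $\exp(O(\sqrt{\log T}\log\log T))$. Together with $\mathcal R^*\ge1/4$, this proves the claim. ∎
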